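# Thin-Then-Calibrate: Dimension-Free Conformal Coverage on Almost All Missing Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

With $d$ incomplete covariates there are $2^d$ missing patterns, and the pattern of a test point is usually absent from the calibration set. We show that coverage conditional on the pattern can still be learned if a small fraction $\varepsilon$ of the observed covariates is deleted at random before prediction.

When entries are missing independently and completely at random, any black-box score can be calibrated on almost all patterns at rate $n^{-\gamma/2}$, in every dimension and for every data distribution. We find the exact minimax exponent $\gamma$. Uniform consistency is possible if and only if $\varepsilon\gg\log\log n/\log n$. Oracle length is attained with a dimension-free sample size at most missingness rates, while the worst-case sample size over all methods is $\exp(\widetilde\Theta(\sqrt d))$. For arbitrary mechanisms, we bound the error by a common-information functional, without assuming access to a likelihood ratio. This gives polynomial sample sizes for broad MAR and MNAR families.

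## 1 Introduction

Conformal prediction (CP) turns any fitted model into a prediction set that contains the response with probability at least $1-\alpha$ (Vovk et al., 2005). When covariates are missing, this average can hide severe undercoverage on particular missing patterns, or masks. Zaffran et al. (2023) therefore asked for coverage conditional on the mask.

The obstacle is the number of masks. Suppose each entry is observed independently with probability $p$. CP-MDA-Exact uses only calibration points that contain every covariate of the test point, so it needs exponentially many points. CP-MDA-Nested uses all points, but each comparison discards a fraction $1-p$ of the test covariates, and its guaranteed level is $1-2\alpha$ (Zaffran et al., 2023, 2024).

Fan et al. (2026a) obtain shorter intervals by imputing the calibration set, applying the test mask, and reweighting. Their guarantee covers all mechanisms, but it requires the true likelihood ratio for the test mask. With an estimated ratio, it loses a total variation term for which no rate is given. This leaves a basic question open:

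*Can coverage on unseen masks be learned from the data alone, with a sub-exponential sample size and without giving up length?*

We answer it with a **thin-then-calibrate** framework. Each observed covariate is hidden from the predictor with a small probability $\varepsilon$, while the threshold is chosen as a function of the original mask. Thinning makes coverage a smooth function of that mask, however irregular the predictor and the data are.

**Contributions.**

1. Under independent MCAR missingness with unknown rates, we calibrate any score on almost all masks, with an error that does not depend on $d$ (Theorem 1).
2. We prove that the exponent of this error is optimal, and identify $\log\log n/\log n$ as the critical amount of thinning (Theorem 2).
3. We give one rule with an error bound for every mechanism (Theorem 3). Its sample size is polynomial in $d$ for families that include low-rank logistic missingness and self-masking in factor models.
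4. We determine the sample size needed for conditional coverage at oracle length (Theorem 4). It is independent of $d$ for most $p$. In the worst case it lies between $e^{c\sqrt d}$ and $e^{C\sqrt d\log d}$, where the lower bound applies to all methods.

The guarantees allow a small exceptional set of masks. Proposition 2 shows that removing this exception would cost $e^{cd}$ samples.

## 2 Background

**Missing data notation.** Let $(X,M,Y)\sim P$ take values in standard Borel spaces. We represent the mask $M$ by the set $S=\mathrm{obs}(M)\subseteq[d]$ of observed indices, and identify sets with their indicator vectors. The symbol $X_S$ denotes the observed values together with their indices. The calibration set $\mathtt{Cal}=\{(X^i_{S^i},Y^i)\}_{i=1}^n$ and the test point are i.i.d. Models fitted on separate training data are treated as fixed.

As usual, MCAR, MAR and MNAR stand for missing completely at random, at random, and not at random.

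**Marginal and mask-conditional coverage.** For a possibly randomized set $\widehat C$, write
$$\mathrm{cov}(s)=P(Y\in\widehat C\mid S=s,\mathtt{Cal}).$$
Marginal validity means $\mathbb E\,\mathrm{cov}(S)\ge1-\alpha$. Mask-conditional validity (MCV) means $\mathbb E\,\mathrm{cov}(s)\ge1-\alpha$ for every mask of positive probability.

**Definition 1.** The *mask-conditional error* and the *shortfall* are
$$\Delta=\mathbb E\,|\mathrm{cov}(S)-(1-\alpha)|,\qquad \Delta^-=\mathbb E\,(1-\alpha-\mathrm{cov}(S))_+ .$$

Errors on different masks cannot cancel in these quantities. The masks whose coverage is off by more than $\sqrt\Delta$ have expected total probability at most $\sqrt\Delta$. Fan et al. (2026b) compare methods by an empirical version of $\Delta^-$.

**Known guarantees.** Conditional coverage given a general feature is impossible without uninformative sets (Barber et al., 2021), and Zaffran et al. (2024) prove analogous results for rare masks. Applied to uniform masks without further structure, the construction of Areces et al. (2024) forces an error of order $\min(1,\sqrt{2^d/n})$ for threshold rules.

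Building on Gibbs et al. (2025), Fan et al. (2026b) cover individual mask coordinates and masks seen in calibration. For other masks, their bound contains a representation error that does not decrease with $n$. Moayedikia (2026) obtains validity under a quantile dominance assumption. The worst-case two-sided accuracy there is still governed by the number of points with exactly the test mask.

**Relationship to smoothing and low-degree learning.** Hore and Barber (2025) use randomization to obtain coverage conditional on a noisy feature. Here the predictor receives the noisy object, and coverage is conditional on the true one. Random deletion of features is also used for adversarial robustness (Levine and Feizi, 2020).

Our upper bounds use the low-degree method (Linial et al., 1993; O'Donnell, 2014), whose sample size ordinarily grows with $d$ (see Biau, 2026). Kou et al. (2026) use inverse-probability weighting of low-degree monomials to learn halfspaces under erasures. The scale $e^{\sqrt d}$ is familiar from learning monotone functions (Bshouty and Tamon, 1996). Our lower bounds borrow secret sharing (Ito et al., 1987) and the random monotone formulas of Talagrand (1996).

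## 3 Methodology

### 3.1 Thinning of the test point

Fix $\varepsilon\in(0,1)$ and put $\lambda=1-\varepsilon$. A *thinning* $T$ of $S$ keeps each element of $S$ independently with probability $\lambda$.

Let $r(x_T,y)\in\{1,\dots,J\}$ be any nonconformity score, where $J=2^\ell\ge2$. A real-valued score is first rounded to $\ell$ bits. With an independent $\xi\sim\mathrm{Unif}(0,1)$ to break ties, we predict
$$\widehat C=\{y:\ r(X_T,y)-\xi\le\hat t(S)\}.\tag{1}$$
A *calibration rule* is any way of choosing the function $\hat t$ from $\mathtt{Cal}$.

Let $R=r(X_T,Y)$ and $F(t\mid s)=P(R-\xi\le t\mid S=s)$. This function interpolates $P(R\le t\mid S=s)$ linearly between integers, and $\mathrm{cov}(s)=F(\hat t(s)\mid s)$.

Our rules estimate $F$ at the integers by $\widehat F\in[0,1]$, with $\widehat F(0\mid s)=0$ and $\widehat F(J\mid s)=1$. They interpolate linearly and set
$$\hat t(s)=\min\{t:\widehat F(t\mid s)=1-\alpha\}.\tag{2}$$
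Even if $\widehat F$ is not monotone,
$$|\mathrm{cov}(s)-(1-\alpha)|\le\mathrm{err}(s):=\max_{t\in[J]}|\widehat F(t\mid s)-F(t\mid s)|.\tag{3}$$
All our upper bounds on coverage error are proved for $\mathrm{err}$.

**Remark 1 (Exact marginal validity).** Given $\mathtt{Cal}$ and $S=s$, the transformed score $\max_{0\le t\le R-\xi}\widehat F(t\mid s)$ is within Kolmogorov distance $\mathrm{err}(s)$ of the uniform law. This follows from (3) applied at every level. Split CP with this score on $n$ further points is marginally valid. By the Dvoretzky–Kiefer–Wolfowitz inequality, it has $\Delta\le2\,\mathbb E\,\mathrm{err}(S)+O(n^{-1/2})$.

### 3.2 Dimension-free calibration with truncated weights

**Assumption 1 (Independent MCAR).** The variables $S_1,\dots,S_d$ and the pair $(X,Y)$ are independent. The unknown rates $p_j=P(S_j=1)$ are at least a given $p\in(0,1)$.

We consider $0<\varepsilon\le1-p$. The upper endpoint is the fraction discarded by CP-MDA-Nested. Define
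$$a=\frac{\lambda(1-p)}{1-\lambda p},\qquad b=\frac{p(1-\lambda)}{1-\lambda p},\qquad \gamma=\frac{\log a}{\log b}.$$
In this range,
$$\frac p2\le a\le\lambda,\qquad p\varepsilon\le b\le\min\Big(a,\frac12\Big),\qquad \frac{\varepsilon}{\log(1/(p\varepsilon))}\le\gamma\le1.\tag{4}$$

> **Algorithm 1: Calibration with truncated weights**
>
> **Input:** $\mathtt{Cal}$ of size $n=2N$, score $r$, test mask $s$. **Output:** prediction set $\widehat C$.
>
> 1. Set $D=\lfloor\log N/\log(1/b)\rfloor$.
> 2. Set $\hat p_j=(s_j+\sum_{i>N}S^i_j)/(N+1)$ and $\hat e_j=(s_j-\hat p_j)/\hat p_j$, with $0/0=0$.
> 3. For $i\le N$ and $T\subseteq S^i$, define the signed weight
> $$\omega^i(T)=\sum_{A\subseteq S^i,\ |A|\le D}\ \prod_{j\in A}\hat e_j\,\frac{T_j-\lambda}{\varepsilon}.$$
> 4. With $\mathbb E_T$ averaging over thinnings of $S^i$, compute
> $$\widehat F(t\mid s)=\frac1N\sum_{i\le N}\mathbb E_T\big[\omega^i(T)\,\mathbf 1\{r(X^i_T,Y^i)\le t\}\big],\qquad t=0,\dots,J.$$
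> 5. Clip these values to $[0,1]$ and return (1) with the threshold (2).

**Theorem 1.** Under Assumption 1, for every $d$, every law of $(X,Y)$ and every score, Algorithm 1 satisfies
$$\Delta\le\big(\mathbb E\,\mathrm{err}(S)^2\big)^{1/2}\le4\ell\left(n^{-\gamma}+\frac{\log_2n}{np}\right)^{1/2}.$$

See Appendix A.1 for the proof. With the true rates and no truncation, the conditional mean of $\omega^i$ given $T$ is the likelihood ratio between the thinned test and calibration masks, as in weighted CP (Tibshirani et al., 2019). Its variance is typically exponential in $d$. Thinning damps the part of degree $k$ of the coverage function by $a^{k/2}$, so the weight can be truncated.

About $d^D$ coefficients remain to be estimated. However, a calibration point reveals its score on *every* submask of $S^i$. Parseval's identity on that subcube bounds the total variance of all the coefficients at once, which removes $d$ from the rate.

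**Remark 2 (Computation).** Each weight is a sum of elementary symmetric polynomials and costs $O(d(D+1))$ operations. Replacing $\mathbb E_T$ by an average over $(d+1)^D$ independent thinnings changes only the constant in Theorem 1. For fixed $p$, $\varepsilon$, $J$ and target error, the method therefore runs in time polynomial in $d$.

### 3.3 Optimality of the rate

**Theorem 2.** Let $n\ge2$ and $0<\varepsilon\le1-p$. For all sufficiently large $d$, there is a two-valued score with the following property. For every calibration rule, even one that knows $p$, some law satisfying Assumption 1 with all $p_j=p$ has
$$\Delta\ge c_\alpha\sqrt p\,\big(n\log_2(2n)\big)^{-\gamma/2}.$$
Here $c_\alpha>0$ depends only on $\alpha$.

See Appendix A.2 for the proof. Together, Theorems 1 and 2 show that the minimax error over all dimensions is $n^{-\gamma/2}$, up to a factor $\sqrt{\log n}$ for fixed $p,\alpha,\ell$.

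For fixed $p$ we have $\gamma\asymp\varepsilon/\log(1/(p\varepsilon))$. The two theorems therefore also give a threshold. With $\varepsilon=\varepsilon_n$, the minimax error tends to zero **if and only if**
$$\varepsilon_n\,\frac{\log n}{\log\log n}\longrightarrow\infty .$$
In particular, a vanishing fraction of the observed covariates is enough.

### 3.4 Calibration under general missing data mechanisms

We now drop Assumption 1. The difficulty of a mechanism is measured by the information needed to decouple the entries of its mask.

**Definition 2.** Let $\kappa\in(0,1]$. A *$\kappa$-representation* of $P$ consists of latent variables $U$ and $W=(W_1,\dots,W_d)$ such that:

- **(R1)** Given $U$, the pairs $(W_j,S_j)$ are independent.
- **(R2)** Given $(U,W)$, the pair $(X,Y)$ is independent of $S$.
- **(R3)** $\mathbb E[\mathrm{Var}(S_j\mid U,W_j)\mid U]\ge\kappa\,\mathrm{Var}(S_j\mid U)$ for all $j$.

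Let $\mathcal I_\kappa(P)$ be the infimum of the mutual information $I(S;U)$ over all $\kappa$-representations.

The variable $U$ collects causes of missingness shared between coordinates, and $W_j$ collects those specific to coordinate $j$. Every law has a representation, namely $U=S$ with $W$ constant. The functional $\mathcal I_\kappa$ is a variant of the common information of Wyner (1975).

The next rule is a minimum distance estimator in the sense of Yatracos (1985).

> **Algorithm 2: Calibration under an unknown mechanism**
>
> 1. Thin each calibration point once. Let $f_n$ be the empirical mass function of the pairs $(S^i,R^i)$.
> 2. Set $K=\lceil\sqrt n\rceil$ and $D=\lfloor\log n/(4\log(8d))\rfloor$. Let $\mathcal F$ be the class of functions
> $$(s,t)\mapsto\sum_{i=1}^K\mu_i(s)\,Q_{i,t}(s),$$
> where the $\mu_i$ are product laws on $\{0,1\}^d$ and the $Q_{i,t}$ are polynomials of degree at most $D$.
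> 3. Let $\mathcal A=\{\{g>g'\}:g,g'\in\mathcal F\}$ and $\|g\|_{\mathcal A}=\max_{A\in\mathcal A}|\sum_Ag|$. Choose $\hat f\in\mathcal F$ minimizing $\|\hat f-f_n\|_{\mathcal A}$ to within $1/n$.
> 4. Let $\widehat F(\cdot\mid s)$ be the distribution function of the normalized positive part of $\hat f(s,\cdot)$, or of the uniform law if that part vanishes. Return (1) with the threshold (2).

**Theorem 3.** There is a universal constant $C$ such that, for every law $P$ (MCAR, MAR or MNAR), every score, every $n\ge2$ and every $\kappa\in(0,1]$, Algorithm 2 satisfies
$$\Delta\le\mathbb E\,\mathrm{err}(S)\le C\left[\frac{\mathcal I_\kappa(P)}{\log n}+\sqrt J\,\exp\Big(-\frac{\kappa\varepsilon\log n}{8\log(8d)}\Big)\right].$$

See Appendix A.3 for the proof. The rule is given neither $\kappa$ nor a representation, and the full-data law need not be identifiable. Error $\delta$ is reached once
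$$\log n\gtrsim\frac{\mathcal I_\kappa(P)}{\delta}+\frac{\log(J/\delta)\,\log(8d)}{\kappa\varepsilon}.$$
Appendix A.4 shows that calibration rules cannot avoid an exponential dependence on $\mathcal I_\kappa$, or a power of $d$ of order $1/\varepsilon$.

### 3.5 Impact of thinning on length

Coverage alone can be obtained by returning $\mathcal Y$ or $\emptyset$ at random, so we must also control size. Let $|C|=\nu(C)$ for a probability measure $\nu$ on $\mathcal Y$, such as normalized length or cardinality. In this subsection, conditional laws of $Y$ are assumed to have $\nu$-densities.

Given working conditional densities $g(y\mid x_T)$, use the score
$$r(x_T,y)=\min\Big\{J,\Big\lceil\frac1{h\,g(y\mid x_T)}\Big\rceil\Big\},\qquad h=\frac2{\alpha(J-1)}.\tag{5}$$

Let $V$ be either the thinned information $(X_T,S)$ or the full information $(X_S,T)$. Let $f_V$ be the conditional density of $Y$ given $V$. Let $L_V$ be the least expected size of a randomized MCV set based on $V$ and on knowledge of $P$.

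**Proposition 1.** For every mechanism and every calibration rule with thresholds in $[0,J]$, the score (5) gives
$$\mathbb E|\widehat C|\le L_V+\frac2\alpha\left(\Delta+\mathbb E\|g(\cdot\mid X_T)-f_V\|_{L^1(\nu)}+\frac1{J-1}\right).$$

Thus an error in the working model affects the length bound, while the coverage bounds hold regardless.

We next compare with the oracle that does not thin. Suppose Assumption 1 holds with all $p_j=p$, and fix a working law $P_0$ of $(X,Y)$. Let $L^*(s)$ be the least expected size under $P_0$ of a randomized set based on $X_s$ with coverage at least $1-\alpha$. Put $\bar L(p)=\mathbb EL^*(S)$.

Call a method *$\delta$-optimal for $P_0$* if both of the following hold:

- $\Delta^-\le\delta$ under **every** law of $(X,Y)$;
- $\mathbb E|\widehat C|\le\bar L(p)+\delta$ when that law is $P_0$.

The method may know $P_0$ and $p$, and need not have the form (1).

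**Theorem 4.** Fix $\alpha,\delta\in(0,1)$.

**(a)** There is $n_0(\alpha,\delta)$ with the following property. For every $d$, every $P_0$, and all $p$ outside a set of Lebesgue measure at most $\delta$ (depending on $P_0$), a suitably tuned Algorithm 1 is $\delta$-optimal with $n_0$ points.

**(b)** For every $p\in(0,1)$, $d\ge2$ and $P_0$, a suitably tuned Algorithm 1 is $\delta$-optimal with at most $\exp(C\sqrt d\log d)$ points, where $C=C(\alpha,\delta,p)$.

**(c)** Let $\alpha<1/2$ and $\delta\le\delta_0(\alpha)$, where $\delta_0(\alpha)>0$ is small enough. For every $p\in(0,1)$ and all large $d$, there is a $P_0$ for which every $\delta$-optimal method needs
$$n\ge c_\alpha\,p^{-\lfloor\sqrt{pd}\rfloor/2}.$$

Requiring coverage on every mask changes the answer.

**Proposition 2.** Fix $p\in(0,1)$. For all large $d$, there is a $P_0$ with $\bar L(p)\le(1-\alpha)/2+e^{-cd}$ such that every method that is MCV for all laws of $(X,Y)$ satisfies, under $P_0$,
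$$\mathbb E|\widehat C|\ge1-\alpha-(n+1)e^{-cd}.$$
Here $c=c(p)>0$.

See Appendices A.5–A.7 for the proofs. In Proposition 2, an MCV method with a sub-exponential sample is asymptotically no better than the trivial random set.

## 4 Examples

This section works out the bounds in standard settings. We report no numerical experiments.

**Independent MCAR.** With 20% missing values, deleting 20%, 10% or 5% of the observed covariates gives $\gamma=1$, $\gamma\approx0.35$ or $\gamma\approx0.13$. Convergence is slow for small $\varepsilon$, and Theorem 2 shows that this is unavoidable in the worst case.

**A bound on the common information.** If $U$ takes $K$ values, then $I(S;U)\le\log K$. Suppose instead that $U\in\mathbb R^k$ with $\mathbb E|U_i|\le1$, and that each map $u\mapsto P(S_j=1\mid U=u)$ is $B$-Lipschitz in the supremum norm, with $B\ge1$. Then
$$I(S;U)=O(k\log(2Bd)).\tag{6}$$

To see this, round $U$ to a point $U'$ of a grid of mesh $1/(2Bd^2)$. The moment bound gives $H(U')=O(k\log(2Bd))$. By (R1) and the modulus of continuity of the binary entropy $H_2$,
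$$I(S;U\mid U')\le\sum_j\big[H(S_j\mid U')-H(S_j\mid U)\big]\le d\,H_2\big(1/(2d^2)\big)\le2.$$

**Logistic MAR and MNAR.** Suppose entries are missing independently given $(X,Y)$, with probabilities that are Lipschitz functions of $k$ summaries $U$ of $(X,Y)$. The summaries may be unknown, and may involve the response or missing values. Taking $W$ constant gives a representation with $\kappa=1$. The law of $(X,Y)$ is otherwise arbitrary.

**Self-masked MNAR.** Suppose $X_j=\langle\beta_j,U\rangle+\zeta_j$, where $U\in\mathbb R^k$ and $\zeta_1,\dots,\zeta_d$ are independent. This includes the equicorrelated Gaussian design of Fan et al. (2026a). Given $(U,X,Y)$, let the entries be observed independently with Lipschitz probabilities $\pi_j(X_j)\in[\kappa,1-\kappa]$. Then $W=X$ gives a $\kappa$-representation, whatever the law of $Y$ given $X$.

In the last two settings, all $d$ covariates may be missing. For fixed $k,B,\kappa,\varepsilon,J$ and target error, (6) and Theorem 3 show that $n=d^{O(1)}$ suffices.

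## 5 Conclusion and future works

Deleting a few observed covariates makes coverage on almost all missing patterns learnable for any predictor. Under independent MCAR, the rate is dimension-free and its exponent is exact. Under general mechanisms, the error is controlled by the common information of the mask.

Several limitations remain. Coverage is averaged over the thinning, so two runs on the same test point can return different sets. Algorithm 2 is not computationally efficient. Theorem 2 concerns calibration rules of the form (1), whereas Theorem 4(c) concerns all methods. Finally, we have not closed the factor $\log d$ between the exponents in Theorem 4(b) and (c).

## References

- Areces, F., Cheng, C., Duchi, J., and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *COLT*.
- Barber, R. F., Candès, E., Ramdas, A., and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*, 10.
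- Biau, G. (2026). Resolvable Fourier degree and minimax estimation on the Boolean hypercube. arXiv:2609.15595.
- Bshouty, N. and Tamon, C. (1996). On the Fourier spectrum of monotone functions. *J. ACM*, 43.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Fan, J., Park, J., Vo, T. P. T., and Brunel, N. (2026a). Mask-conditional conformal prediction: Valid uncertainty for all missing data mechanisms. *AISTATS*. arXiv:2512.14221.
- Fan, J., Park, J., Vo, T. P. T., and Brunel, N. (2026b). Beyond imputation: Mask-adaptive conformal prediction via tree embeddings on general missing data mechanisms. arXiv:2611.01724.
- Gibbs, I., Cherian, J., and Candès, E. (2025). Conformal prediction with conditional guarantees. *JRSS B*, 87.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.
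- Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: Randomization enables robust guarantees. *JRSS B*, 87.
- Ito, M., Saito, A., and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *IEEE Globecom*.
- Kou, Y., Wang, Y., and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.
- Levine, A. and Feizi, S. (2020). Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*.
- Linial, N., Mansour, Y., and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 40.
- Moayedikia, A. (2026). Conformal prediction with nested modality masks. arXiv:2612.02928.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16.
- Tibshirani, R., Barber, R. F., Candès, E., and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
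- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13.
- Zaffran, M., Dieuleveut, A., Josse, J., and Romano, Y. (2023). Conformal prediction with missing values. *ICML*.
- Zaffran, M., Josse, J., Romano, Y., and Dieuleveut, A. (2024). Predictive uncertainty quantification with missing covariates. arXiv:2405.15641.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

Put $\tau=1/(Np)$. By (4), $D\le\log_2N$. If $3D\tau>1$, the claimed bound exceeds one, so assume $3D\tau\le1$.

Let $G$ be multilinear, and let $T$ have independent Bernoulli entries with mean vector $z$. Taylor's formula $G(T)=\sum_A\partial_AG(z)\prod_{j\in A}(T_j-z_j)$ has orthogonal terms. Hence
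$$\mathbb E\,G(T)^2=\sum_A\partial_AG(z)^2\prod_{j\in A}z_j(1-z_j).\tag{7}$$

Fix $I\subseteq[J]$ and put $\pi_I=P(R\in I)$. Let $G_i$ be the multilinear extension of $T\mapsto\mathbf 1\{r(X^i_T,Y^i)\in I\}$, defined on all subsets of $[d]$ using the complete vector $X^i$. Put $G=\mathbb EG_i$. By MCAR,
$$H_I(s):=P(R\in I\mid S=s)=G(\lambda s).$$

**Step 1: decay of the coefficients.** Let $\mathbf p=(p_j)_j$, $e_j=(S_j-p_j)/p_j$ and $v_j=\mathbb Ee_j^2=(1-p_j)/p_j$. Write $p_A,e_A,\hat e_A,v_A$ for the products over $j\in A$. Expanding at $\lambda\mathbf p$ gives
$$H_I(S)=\sum_Ac_Ae_A,\qquad c_A=\lambda^{|A|}p_A\,\partial_AG(\lambda\mathbf p).$$
Since $p_j\ge p$,
$$\frac{\lambda^2p_j^2v_j}{\lambda p_j(1-\lambda p_j)}=\frac{\lambda(1-p_j)}{1-\lambda p_j}\le a.$$
Apply (7) at $z=\lambda\mathbf p$ and use $G(T)^2\le G(T)$. This gives
$$\sum_Aa^{-|A|}c_A^2v_A\le\pi_I.\tag{8}$$

**Step 2: estimates of the coefficients.** Define
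$$c_A^i=\mathbf 1\{A\subseteq S^i\}\,\lambda^{|A|}\partial_AG_i(\lambda S^i)=\mathbf 1\{A\subseteq S^i\}\,\mathbb E_T\Big[G_i(T)\prod_{j\in A}\frac{T_j-\lambda}{\varepsilon}\Big].$$
The second expression follows from Taylor's formula and involves only observed data.

The polynomial $\partial_AG_i$ does not involve the coordinates in $A$ and is multilinear in the others. Assumption 1 therefore gives $\mathbb Ec_A^i=c_A$. Applying (7) at $z=\lambda S^i$ gives
$$\sum_A(c_A^i)^2(\varepsilon/\lambda)^{|A|}=\mathbb E_TG_i(T).$$
We have $\lambda v_j/\varepsilon\le a/b$ and $a/b\ge1$. Thus
$$\sum_{|A|\le D}\mathbb E(c_A^i)^2\,v_A\le(a/b)^D\pi_I.\tag{9}$$

**Step 3: estimates of the rates.** Let $K=(N+1)\hat p_j\sim\mathrm{Bin}(N+1,p_j)$. Given $K$, exchangeability makes $S_j$ Bernoulli with mean $\hat p_j$. Hence $\mathbb E\hat e_j=0$ and
$$\mathbb E\,e_j\hat e_j=\mathbb E\Big[\frac{1-\hat p_j}{p_j};K\ge1\Big]=v_j\big(1-(1-p_j)^N\big)\ge v_j(1-\tau).$$
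Shifting the binomial index by one gives
$$\mathbb E\hat e_j^2=\mathbb E\Big[\frac{N+1-K}{K};K\ge1\Big]=v_j\,\mathbb E\Big[\frac K{K-1};K\ge2\Big]\le v_j\Big(1+\mathbb E\frac3{K+1}\Big)\le v_j(1+3\tau).$$
The pairs $(e_j,\hat e_j)$ are independent over $j$. For $|A|\le D$, we have $(1+3\tau)^{|A|}\le1+6D\tau\le3$. It follows that
$$\mathbb E\hat e_A^2\le3v_A,\qquad\mathbb E(\hat e_A-e_A)^2\le8D\tau\,v_A.\tag{10}$$

**Step 4: mean squared error.** Put $\bar c_A=N^{-1}\sum_{i\le N}c_A^i$. Before clipping, Algorithm 1 assigns to $I$ the mass $\widehat H_I=\sum_{|A|\le D}\bar c_A\hat e_A$. Therefore
$$\widehat H_I-H_I=\sum_{|A|\le D}(\bar c_A-c_A)\hat e_A+\sum_{|A|\le D}c_A(\hat e_A-e_A)-\sum_{|A|>D}c_Ae_A.$$
The variables $\bar c_A-c_A$ are centered and independent of the pairs $(e_j,\hat e_j)$, which are themselves centered and independent. So all summands are orthogonal. By (8)–(10) and the choice of $D$,
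$$\mathbb E(\widehat H_I-H_I)^2\le\pi_I\Big[\frac{3(a/b)^D}{N}+8D\tau+a^{D+1}\Big]\le\pi_I\big[4N^{-\gamma}+8D\tau\big].$$

**Step 5: all thresholds.** We use Rademacher–Menshov chaining. For $t<J$, the set $[t]$ is a disjoint union of dyadic intervals, with at most one of each length $1,2,\dots,2^{\ell-1}$. Clipping can only reduce the error. Hence
$$\mathrm{err}(S)\le\sum_{k=0}^{\ell-1}\Big(\sum_{I\text{ dyadic},\ |I|=2^k}(\widehat H_I-H_I)^2\Big)^{1/2}.$$
For each $k$, the probabilities $\pi_I$ sum to one. Minkowski's inequality gives $\|\mathrm{err}(S)\|_2\le\ell\,(4N^{-\gamma}+8D\tau)^{1/2}$. Substituting $N=n/2$ proves the theorem. ∎

For Remark 2, orthogonality and (10) give $\mathbb E\,\omega^i(T)^2\le3(d+1)^D(a/b)^D$. Averaging over $(d+1)^D$ thinnings thus adds at most $3N^{-\gamma}$ to the expectation of each inner sum in Step 5.

### A.2 Proof of Theorem 2

We first record two tools.

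**Sharing.** Let $\Phi$ be the standard normal distribution function. To *share* a real variable $Z$ among a nonempty set $B$, give each $j\in B$ an element of $\mathbb R/\mathbb Z$. Choose these elements uniformly, subject to their sum being $\Phi(Z)$. Together they determine $Z$, while any proper subfamily is uniform and independent of $Z$.

When several variables are shared using independent randomness, let $X_j$ list the shares given to $j$. Then $X_s$ determines the variables whose sets lie in $s$, and the rest of $X_s$ is independent noise. A Borel isomorphism makes each $X_j$ real-valued.

**Two-valued scores.** Suppose $R\in\{1,2\}$. Write $f=F(1\mid s)$ and $\alpha_0=\min(\alpha,1-\alpha)/2$. On $[0,2]$,
$$F(t\mid s)=(t-1)_++\min(t,2-t)\,f.$$
If $\min(t,2-t)<\alpha_0$, the coverage error is at least $\alpha_0$. Otherwise, the coverage is affine in $f$ with slope at least $\alpha_0$. In both cases there is $f_t\in[0,1]$, depending only on $t$ and $\alpha$, such that
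$$|F(t\mid s)-(1-\alpha)|\ge\alpha_0|f-f_t|.\tag{11}$$

**Step 1: construction.** Put
$$q=\lambda p,\qquad k=\Big\lceil\frac{\log(n\log_2(2n))}{\log(1/b)}\Big\rceil,\qquad L=\frac k{q\varepsilon},\qquad u=\frac Ld.$$
By (4), $k\le2\log_2(2n)$, and so
$$n\sqrt k\,b^k\le1,\qquad a^k\ge\frac p2\big(n\log_2(2n)\big)^{-\gamma}.\tag{12}$$
All limits below are taken as $d\to\infty$, with $n,p,\varepsilon$ fixed.

To generate one data point, draw independent $\Gamma_B\sim\mathcal N(\mu_B,1)$ for $B\subseteq[d]$. Set $Y=\Gamma_\emptyset$, and share every other $\Gamma_B$ among $B$. The variable
$$Z(T)=(1+u)^{-|T|/2}\sum_{B\subseteq T}u^{|B|/2}\Gamma_B$$
is a function of $(X_T,Y)$ and has variance one. Take the score $r=1+\mathbf 1\{Z(T)>0\}$.

We place a prior on the means. Let $\mu=\sum_{|A|=k}\sigma_A\mu^A$, where the $\sigma_A$ are independent standard normal variables and
$$\mu_B^A=c\,u^{-|B|/2}(-q)^{|A\setminus B|}(\lambda u)^{|B\setminus A|},\qquad c^2=\frac{e^{Lq(1-2\lambda)}}{\binom dk\,(q(1-q))^k}.$$
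It suffices to bound the prior average of $\Delta$ from below.

Summing over $B\subseteq T$ shows that the mean of $Z(T)$ given $\sigma$ is $m(T)=\langle\sigma,\phi(T)\rangle$, where
$$\phi_A(T)=c\,(1+u)^{-|T|/2}(1+\lambda u)^{|T\setminus A|}\prod_{j\in A}(T_j-q).$$

**Step 2: the coverage function.** Let $T,T'$ be conditionally independent thinnings of the test mask $S$. Since $|T|/d\to q$ in probability, uniformly in $A$ we have
$$\phi_A(T)=(1+o_P(1))\binom dk^{-1/2}\prod_{j\in A}\frac{T_j-q}{\sqrt{q(1-q)}}.$$
Define
$$w_A=\binom dk^{-1/2}\prod_{j\in A}\frac{S_j-p}{\sqrt{p(1-p)}},\qquad\bar m=a^{k/2}\langle\sigma,w\rangle.$$

For bounded i.i.d. variables $z_j$, the average $\binom dk^{-1}\sum_{|A|=k}\prod_{j\in A}z_j$ converges in probability to $(\mathbb Ez_1)^k$. Also $\mathrm{Corr}(T_j,T'_j)=a$ and $\mathrm{Corr}(T_j,S_j)=\sqrt a$. Consequently, in probability,
$$\|w\|\to1,\qquad\|\phi(T)\|\to1,\qquad\langle\phi(T),\phi(T')\rangle\to a^k,\qquad\langle\phi(T),w\rangle\to a^{k/2}.$$

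Given the masks, $(\bar m,m(T),m(T'))$ is a centered Gaussian vector. It therefore converges in law to $(Z_0,Z_0+Z_1,Z_0+Z_2)$, where the $Z_i$ are independent centered Gaussians with variances $a^k$, $1-a^k$ and $1-a^k$.

Put $\psi(z)=\mathbb E\,\Phi(-z-Z_1)=\Phi(-z/\sqrt{2-a^k})$. Since $F(1\mid S)=\mathbb E_T\Phi(-m(T))$,
$$\mathbb E\big(F(1\mid S)-\psi(\bar m)\big)^2=\mathbb E\Big[\big(\Phi(-m(T))-\psi(\bar m)\big)\big(\Phi(-m(T'))-\psi(\bar m)\big)\Big]\to0.\tag{13}$$
The limit is zero because the two limiting factors are independent and centered given $Z_0$.

**Step 3: posterior uncertainty.** Calibration point $i$ reveals only the variables $\Gamma_B^i$ with $B\subseteq S^i$. The posterior of $\sigma$ is therefore Gaussian with precision matrix $\mathrm{Id}+\Lambda$, where
$$\Lambda_{AA'}=\sum_{i\le n}\sum_{B\subseteq S^i}\mu_B^A\mu_B^{A'}.$$
The expected diagonal entries are all equal, and they factorize over coordinates:
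$$\mathbb E\Lambda_{AA}=nc^2\Big(q^2+\frac pu\Big)^k(1+p\lambda^2u)^{d-k}\longrightarrow n\,k!\,e^{Lq\varepsilon}\Big(\frac p{Lq(1-q)}\Big)^k=n\,\frac{k!\,e^k}{k^k}\,b^k.$$
By Stirling's bound $k!\le e\sqrt k\,(k/e)^k$ and (12), this limit is at most $e$.

The vector $w$ is independent of $\Lambda$, and $\mathbb Eww^\top=\binom dk^{-1}\mathrm{Id}$. Hence $\limsup\mathbb E\,w^\top\Lambda w\le e$. By Cauchy–Schwarz,
$$\mathrm{Var}(\bar m\mid\mathtt{Cal},S)=a^k\,w^\top(\mathrm{Id}+\Lambda)^{-1}w\ge\frac{a^k\|w\|^4}{\|w\|^2+w^\top\Lambda w}.$$
Markov's inequality gives $P(w^\top\Lambda w>6)\le e/6+o(1)$. For large $d$, the posterior variance is therefore at least $a^k/9$ with probability at least $1/2$.

**Step 4: conclusion.** Let $\hat m=\psi^{-1}(f_{\hat t(S)})\in[-\infty,\infty]$, which depends only on $(\mathtt{Cal},S)$ and on any randomness of the rule. A Gaussian variable is at least half a standard deviation from any fixed point with probability above $0.6$. Hence
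$$P(|\bar m-\hat m|\ge a^{k/2}/6)\ge0.3.$$
For large $d$, we also have $P(|\bar m|>3)\le0.01$. The function $\psi$ is monotone, and $|\psi'|$ is bounded below on $[-4,4]$ by a positive universal constant. Thus $\mathbb E|\psi(\bar m)-f_{\hat t(S)}|\ge c_0a^{k/2}$ for a universal $c_0>0$. Combining this with (11)–(13) proves the theorem. ∎

### A.3 Proof of Theorem 3

If $D=0$, the exponential in the bound is at least $e^{-1/2}$ and the claim is trivial. Assume $D\ge1$, so that $d\le(d+1)^D\le n^{1/4}$.

Fix a $\kappa$-representation. Let $f$ be the mass function of $(S,R)$ and $\mu$ that of $S$. Let $f_u$ and $\mu_u$ be their conditional versions given $U=u$. By (R1), $\mu_u$ is a product law.

**Step 1: low degree given $U$.** Work conditionally on $U=u$, and omit the coordinates on which $S_j$ is constant from all products. Let $\chi_j$ be the standardized version of $S_j$. Put $V_j=(W_j,T_j)$ and $\eta_j=\mathbb E[\chi_j\mid V_j]$.

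With $\pi=P(S_j=1\mid W_j)$, a direct calculation gives
$$\mathbb E[\mathrm{Var}(S_j\mid V_j)\mid W_j]=\frac{\varepsilon\pi(1-\pi)}{1-\lambda\pi}\ge\varepsilon\pi(1-\pi).$$
By (R3) and the law of total variance, $\mathbb E\eta_j^2\le1-\kappa\varepsilon$.

By (R2), $P(R=t\mid W,T,S)=h_t(V)$ for a function $h_t$ with values in $[0,1]$. By (R1), the coefficient of $P(R=t\mid S)$ on the orthonormal function $\prod_{j\in A}\chi_j$ equals $\mathbb E[h_t(V)\prod_{j\in A}\eta_j]$.

The products $\prod_{j\in A}\eta_j$ are orthogonal, with squared norms at most $(1-\kappa\varepsilon)^{|A|}$. By Bessel's inequality, the squares of the coefficients with $|A|>D$ sum to at most
$$(1-\kappa\varepsilon)^{D+1}\,\mathbb Eh_t^2\le(1-\kappa\varepsilon)^{D+1}P(R=t\mid U=u).$$
Let $Q_{u,t}$ be the truncation at degree $D$. Cauchy–Schwarz gives
$$\sum_{s,t}|f_u(s,t)-\mu_u(s)Q_{u,t}(s)|\le\sqrt J\,(1-\kappa\varepsilon)^{(D+1)/2}.\tag{14}$$

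**Step 2: finitely many latent values.** This is Wyner's soft covering argument. Let $\Theta=e\,n^{1/4}$. The function $x\log x-x+1$ is nonnegative, and is at least $x(\log\Theta-1)$ for $x>\Theta$. Integrate it at $x=\mu_u(s)/\mu(s)$ against the product of the laws of $U$ and $S$. This gives
$$P\big(\mu_U(S)>\Theta\mu(S)\big)\le4I(S;U)/\log n.$$

Put $f_u^\circ=f_u\mathbf 1\{\mu_u\le\Theta\mu\}$, so that $\mathbb Ef_U^\circ(s,t)^2\le\Theta\mu(s)f(s,t)$. Let $U_1,\dots,U_K$ be independent copies of $U$. Treating $f_u-f_u^\circ$ and $f_u^\circ$ separately, we obtain
$$\mathbb E\Big\|f-\frac1K\sum_if_{U_i}\Big\|_1\le\frac{8I(S;U)}{\log n}+\sum_{s,t}\sqrt{\frac{\Theta\mu(s)f(s,t)}K}\le\frac{8I(S;U)}{\log n}+\sqrt{eJ}\,n^{-1/8}.$$
Together with (14), this shows that some $f^*\in\mathcal F$ satisfies
$$\|f-f^*\|_1\le\frac{8I(S;U)}{\log n}+\sqrt{eJ}\,n^{-1/8}+\sqrt J\exp\Big(-\frac{\kappa\varepsilon\log n}{8\log(8d)}\Big).\tag{15}$$

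**Step 3: estimation.** We use two published facts.

- Suppose that, for each point, membership in a set is decided by the sign of a polynomial of degree at most $k$ in the $m$ real parameters of the set. Then the class has VC dimension $O(m\log(2k))$ (Goldberg and Jerrum, 1995).
- A class $\mathcal A$ of VC dimension $v$ satisfies $\mathbb E\|f_n-f\|_{\mathcal A}=O(\sqrt{v/n})$ (Devroye and Lugosi, 2001).

Here $k=d+1$ and $m\le2K(d+Jn^{1/4})$. Thus $\mathbb E\|f_n-f\|_{\mathcal A}=O(\sqrt{J\log n}\,n^{-1/8})$.

Both $\{\hat f>f^*\}$ and $\{f^*>\hat f\}$ belong to $\mathcal A$. By the choice of $\hat f$,
$$\|\hat f-f^*\|_1\le2\|\hat f-f^*\|_{\mathcal A}\le4\|f^*-f\|_1+4\|f_n-f\|_{\mathcal A}+2/n.\tag{16}$$

Finally, put $\hat\mu(s)=\sum_t\hat f_+(s,t)$. For each $s$ and each integer threshold,
$$\mu|\widehat F-F|\le|\mu-\hat\mu|+|\hat\mu\widehat F-\mu F|\le2\sum_t|\hat f(s,t)-f(s,t)|.$$
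Hence $\mathbb E\,\mathrm{err}(S)\le2\,\mathbb E\|\hat f-f\|_1$. Combine this with (15) and (16). Since $\log(8d)>2$, the exponential in (15) is at least $n^{-1/16}$ and absorbs the other powers of $n$. Taking the infimum over representations completes the proof. ∎

### A.4 Necessity of the two terms in Theorem 3

**Common information.** Let the first $k$ entries of $S$ be uniform, and let the others equal one. Let $R=Y=\sigma_S$, where the constants $\sigma_s\in\{1,2\}$ are drawn once, independently and uniformly. Then $\mathcal I_\kappa\le k\log2$.

If the test mask is absent from $\mathtt{Cal}$, then $F(1\mid S)$ is conditionally a fair coin. By (11), every calibration rule has $\Delta\ge\frac{\alpha_0}2(1-n2^{-k})$ for some $\sigma$.

**Dimension.** Take independent MCAR with common rate $p$, so that $\mathcal I_\kappa=0$. Draw constants $\sigma_B$ as above. Put $Y=\sigma_\emptyset$, share every other $\sigma_B$ among $B$, and use the score $\sigma_T$.

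If no calibration mask contains $S$, the term $\lambda^{|S|}\mathbf 1\{\sigma_S=1\}$ of $F(1\mid S)$ is independent of $\mathtt{Cal}$ and of the other terms. By (11), some $\sigma$ has
$$\Delta\ge\frac{\alpha_0}2\,\mathbb E\big[\lambda^{|S|}(1-np^{|S|})_+\big].$$

Take $\varepsilon$ small and $p=1/(\varepsilon d)<1$. Then $|S|\in[1/(2\varepsilon),2/\varepsilon]$ with probability at least $1/2$. An error below a constant depending only on $\alpha$ therefore requires $n\ge\frac12(\varepsilon d)^{1/(2\varepsilon)}$. With no thinning ($\lambda=1$) and fixed $p$, the same inequality forces $n\ge e^{cd}$.

### A.5 Proof of Proposition 1

Condition on the calibration stage and on $S=s$. Write $\langle\cdot\rangle$ for integration over $y$ against $\nu$, followed by conditional expectation over $V$. Let $\psi(V,y)$ be the probability that $y\in\widehat C$, and let $\phi(V,y)$ be the same probability for an MCV competitor. Put
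$$\delta_s=|\mathrm{cov}(s)-(1-\alpha)|,\qquad\eta_s=\langle|g-f_V|\rangle,\qquad k=\max(1,\lceil\hat t(s)\rceil).$$
Then $\psi=1$ on $\{r<k\}$ and $\psi=0$ on $\{r>k\}$.

Suppose first that $k<J$. Off $\{r=k\}$, we have $(\psi-\phi)(1-khg)\le0$. On $\{r=k\}$, we have $|1-khg|\le hg$. Since $\langle g\rangle=1$ and $kh\le2/\alpha$,
$$\langle\psi-\phi\rangle\le kh\,\langle(\psi-\phi)g\rangle+h\le\frac2\alpha(\delta_s+\eta_s)+h.$$

Suppose now that $k=J$. Then $g<\alpha/2$ wherever $\psi<1$. Hence
$$\alpha-\delta_s\le\langle(1-\psi)f_V\rangle\le\alpha/2+\eta_s.$$
Thus $\frac2\alpha(\delta_s+\eta_s)\ge1\ge\langle\psi\rangle$, and the same bound holds. Average over the conditioning and take the infimum over $\phi$. ∎

### A.6 Proof of Theorem 4

**Upper bounds.** Use the score (5) with the conditional densities of $P_0$. Choose $J$ with $h\le\delta/4$, and choose $n$ so that Theorem 1 gives $\Delta\le\alpha\delta/8$ under every law.

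Apply Proposition 1 under $P_0$ with $V=(X_T,S)$. The model error is zero. The oracle for the thinned mask is an admissible competitor, so $L_V\le\bar L(\lambda p)$. Hence
$$\mathbb E|\widehat C|\le\bar L(\lambda p)+\delta/2.$$
It remains to ensure that $\bar L(\lambda p)-\bar L(p)\le\delta/2$.

**(a)** An oracle can ignore covariates, so $\bar L$ is nonincreasing. It takes values in $[0,1]$, and
$$\int_0^1\big(\bar L(\lambda p)-\bar L(p)\big)\,dp\le\Big(\frac1\lambda-1\Big)\int_0^\lambda\bar L(p)\,dp\le\varepsilon.$$
Take $\varepsilon=\delta^2/4$. The nonnegative integrand on the left exceeds $\delta/2$ on a set of measure at most $\delta/2$. Exclude this set and the interval $(0,\delta/2)$. Run Algorithm 1 with $\delta/2$ as the lower bound on the rates. The required $n$ then depends only on $\alpha$ and $\delta$.

**(b)** Since $0\le L^*\le1$, the difference is at most the total variation distance between the two mask laws. By Pinsker's inequality,
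$$\bar L(\lambda p)-\bar L(p)\le\sqrt{\tfrac d2\,\mathrm{KL}\big(\mathrm{Ber}(\lambda p)\,\|\,\mathrm{Ber}(p)\big)}\le\varepsilon\sqrt{\frac{dp}{2(1-p)}}.$$
Take $\varepsilon=\delta(1-p)/(2\sqrt d)$. By (4), $1/\gamma=O(\sqrt d\log d)$, and Theorem 1 gives the claim.

**(c) Step 1: a family of sets.** Let $k=\lfloor\sqrt{pd}\rfloor$ and $K=\lfloor p^{-k}/6\rfloor$. For large $d$, $\theta:=Kp^k\in[1/12,1/6]$. Draw independent uniform $k$-subsets $A_1,\dots,A_K$ of $[d]$. Then
$$\mathbb E\,p^{-|A_1\cap A_2|}\le\sum_{i=0}^k\binom ki\Big(\frac1p-1\Big)^i\Big(\frac kd\Big)^i\le e.$$
Let $\mathcal E$ be the set of masks that contain $A_i$ for exactly one index $i$. By Bonferroni's inequality, the expected value of $P(S\in\mathcal E)$ is at least $\theta-e\theta^2\ge1/24$. Fix a family for which $P(S\in\mathcal E)\ge1/24$.

Let $\eta=\min(\alpha,1/2-\alpha)$, and let $\nu$ be uniform on $\{\pm1\}$. For $\sigma\in\{-1,0,1\}^K$, define $P_\sigma$ as follows. The label $Y$ is a uniform sign. Given $Y$, draw independent signs $V_i$ with $P(V_i=Y\mid Y)=1-\alpha+\eta\sigma_i$, and share $V_i$ among $A_i$. The working law $P_0$ corresponds to $\sigma=0$.

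**Step 2: sets are small under $P_0$.** Consider a $\delta$-optimal method. Let $\zeta$ be its expected size under $P_0$ given $(\mathtt{Cal},S)$, and let $\delta(s)$ be its expected shortfall given $S=s$.

Replacing its output by $\mathcal Y$ with probability $\delta(s)/(\alpha+\delta(s))$ restores coverage $1-\alpha$. Thus, for every $s$,
$$\mathbb E_0[\zeta\mid S=s]\ge L^*(s)-\delta(s)/\alpha.$$
For $s\in\mathcal E$ containing $A_i$, the set $\{V_i\}$ shows that $L^*(s)\le1/2$. Since $\mathbb E_0\zeta\le\bar L(p)+\delta$ and $\mathbb E\,\delta(S)\le\delta$,
$$\mathbb E_0[\zeta-\tfrac12;\,S\in\mathcal E]\le\delta+\delta/\alpha.\tag{17}$$

**Step 3: small sets undercover under the alternatives.** Draw $\sigma$ uniformly from $\{\pm1\}^K$. Let $\mathcal G$ be the event that no $A_i$ is contained in two of the $n+1$ masks. Then
$$P(\mathcal G^c)\le\binom{n+1}2Kp^{2k}\le n^2p^k.$$

Condition on masks in $\mathcal G$ with $S\in\mathcal E$, and let $A_i$ be the set contained in $S$. Each coordinate of $\sigma$ affects at most one revealed sign. After averaging over $\sigma$, the calibration set therefore has the same law as under $P_0$, and it is independent of $\sigma_i$. The law of $X_S$ does not depend on $\sigma$, so the conditional expected size is still $\zeta$.

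If $\sigma_i=-1$, each label has probability at most $1-\alpha-\eta$ given $X_S$. With $\beta=2(1-\alpha-\eta)\in[1,2]$, the shortfall is then at least
$$1-\alpha-\beta\zeta=\eta-\beta(\zeta-\tfrac12).$$
This quantity is at most one. Averaging and using (17), we obtain
$$2\delta\ge\mathbb E_0\big[\eta-\beta(\zeta-\tfrac12);\,\mathcal G,\ S\in\mathcal E\big]\ge\frac\eta{24}-2\Big(\delta+\frac\delta\alpha\Big)-n^2p^k.$$
For $\delta\le\delta_0(\alpha):=\alpha\eta/200$, this gives $n^2p^k\ge\eta/50$. ∎

### A.7 Proof of Proposition 2

Let $k=\lceil d(p+p^2)/2\rceil$, and let $\nu$ be uniform on $\{\pm1\}$. Under $P_0$, let $Y$ be a uniform sign, shared separately among every $k$-subset of $[d]$.

Call $s$ *typical* if $\big||s|-pd\big|\le dp(1-p)/4$. By Hoeffding's inequality, there is $c=c(p)>0$ such that the following hold for large $d$:

- the mask $S$ is typical with probability at least $1-e^{-cd}$;
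- every typical $s$ satisfies $|s|\ge k$ and $P(|S^1\cap s|\ge k)\le e^{-cd}$.

A typical mask reveals $Y$, so $L^*(s)\le(1-\alpha)/2$. This proves the bound on $\bar L(p)$.

Fix a typical $s$. Define $P_s$ like $P_0$, except that the $k$-subsets of $s$ all share one independent uniform sign $Y'$ in place of $Y$. The law of $X_s$ is unchanged, but $X_s$ is now independent of $Y$. MCV under $P_s$ therefore forces expected size at least $1-\alpha$ on the mask $s$.

The calibration sets under $P_0$ and $P_s$ can be coupled to agree unless $|S^i\cap s|\ge k$ for some $i$. Under $P_0$, the expected size on $s$ is thus at least $1-\alpha-ne^{-cd}$. Averaging over $s$ completes the proof. ∎
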